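# Adapting to Online Distribution Shifts: An Elementary Analysis of the Accuracy Weighted Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

The meta-algorithm AWE of Baby et al. (2025a) adapts a black-box online learner to distribution shift by restarting it at many time scales and validating the copies on past data. Its main guarantee concerns a distribution that has been stable for $r$ rounds, with $m$ hold-out points per round. The selected model is then within $\tilde O(1/\sqrt{mr})$ of the best candidate, although one candidate is an ensemble fitted to the same hold-out points. We give a short proof whose only outside ingredient is Hoeffding's inequality. It needs no VC theory and no oracle inequality for window selection. It applies to the unmodified algorithm with any number of classes, and has a smaller failure probability. We also prove the accompanying data coverage theorem in one paragraph, improving its constant from $1/4$ to the optimal $3/5$.

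## 1 Introduction

A classifier deployed on a data stream has to decide how much of its past to trust. After a change in the population, old examples mislead it. During a quiet period, discarding them wastes data. The same question arises for the validation data used to choose between classifiers.

Baby et al. (2025a) address both questions with the Accuracy Weighted Ensemble (AWE). It keeps $O(\log T)$ copies of an online learner (OL), started at different times, and scores each on an adaptively chosen window of hold-out data. The scores become the weights of an ensemble. The ensemble is scored on the same hold-out data, and the candidate with the highest score is deployed.

This reuse of the hold-out data is what makes the analysis difficult. The original proof invokes the oracle inequality of Mazzetto and Upfal (2023) for a fixed classifier. It then extends that inequality to all linear ensembles through shattering coefficients, a VC dimension bound and Sauer's lemma. We show that none of these is needed. Our contributions are:

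- A self-contained proof of the instantaneous regret bound for AWE (Theorem 2), with explicit constants and any number of classes.
- A one-paragraph proof of the coverage guarantee for the pool of copies (Theorem 1), with the best possible constant.

**Notes on the key technical steps.**

**a) symmetry:** Suppose the window search were started at the length of the stable period. The resulting ensemble would not depend on the order of the hold-out points in that period. The tests that were skipped compare one block of these points with another, so a random swap of points shows that this ensemble passes them, just as a fixed classifier does. We pay nothing here for the complexity of the ensemble.

**b) a finite list of ensembles:** Each weight is an empirical accuracy, hence a multiple of $1/(mT)$. The algorithm can therefore build only finitely many ensembles, and an ordinary union bound at a single window controls overfitting.

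**c) comparison to Mazzetto and Upfal (2023):** Their analysis compares empirical and population quantities at every window. Once the search has reached the stable window, we only add up the thresholds of the later tests. This is a deterministic geometric sum.

## 2 Related Work

Both theorems, in the forms recalled in Sec. 5, are due to Baby et al. (2025a). We know of no later proof of their regret bound. Appendix C compares the two arguments.

The doubling test in AWE comes from Mazzetto and Upfal (2023). Han et al. (2024) select among given models with a different window rule, and Baby et al. (2025b) estimate current losses by wavelet thresholding. Neither analyzes the selection rule of AWE.

Several of our tools are classical. Treating early and late stopping separately is the standard pattern for the method of Lepskii (1991). Random swaps between two samples go back to the symmetrization argument of Vapnik and Chervonenkis (1971). The union bound over possible outputs is the description-length argument used for hold-out reuse by Dwork et al. (2015). What we add is the late-started ensemble of note (a), which makes the swap applicable to a classifier that depends on the data.

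Logarithmic pools of restarted learners appear in Hazan and Seshadhri (2009), György et al. (2012) and Daniely et al. (2015). Up to endpoint conventions, the family $B$ in Sec. 4.1 is the pruning schedule of Hazan and Seshadhri, who credit it to Woodruff. They obtain coverage $1/2$ by rounding a starting time to a multiple of a power of two. Our proof of Theorem 1 is a refinement of that rounding argument.

*The algorithm studied here is entirely that of Baby et al. (2025a). Our contribution is its analysis.*

## 3 Problem Setting

The horizon $T\ge2$ is a power of two, and $[a,b]:=\{a,\dots,b\}$. Logarithms are natural unless a base is shown, and $1$ counts as a power of two.

Distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\mathcal X\times[1,K]$ are fixed in advance. In round $t$ the learner commits to a classifier. It then receives $n\ge1$ training points and $m\ge1$ hold-out points from $\mathcal D_t$. All points are independent of one another and of the internal randomness of the OL.

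For a classifier $f$, put
$$c_f(x,y):=\mathbb I\{f(x)=y\},\qquad \mathrm{Acc}_t(f):=\mathbb E_{z\sim\mathcal D_t}\,c_f(z).$$
Let $h_t^*$ maximize $\mathrm{Acc}_t$ over the hypothesis class of the OL. The instantaneous regret of the deployed classifier $\hat f_t$ is
$$\mathrm{Err}(t):=\mathrm{Acc}_t(h_t^*)-\mathrm{Acc}_t(\hat f_t).$$

## 4 Algorithm

We recall the two components of AWE in the notation used by our proofs.

### 4.1 Multi-resolution Instances (MRI)

For each $g\in\{1,2,4,\dots,T/2\}$, the pool contains two families of intervals, truncated at $T$:

- $R$: the intervals $[s+1,s+2g]$, where $s\ge0$ is an even multiple of $g$;
- $B$: the intervals $[s+1,s+4g]$, where $s>0$ is an odd multiple of $g$.

This is resolution $i$ of the original definition, with $g=T/2^i$. Each interval carries its own instance of the OL. At the start of a round $t\in[a,b]$, the instance of $[a,b]$ is *active* and has been trained on the training points of rounds $[a,t-1]$.

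Let $\mathcal A_t$ be the set of active instances. For each $g$, a round lies in one interval of $R$ and at most two of $B$. Hence $|\mathcal A_t|\le3\log_2T$.

### 4.2 Cross-Validation-Through-Time (CVTT)

Fix a round $t\ge2$ and a parameter $\delta\in(0,1)$. Let $u_f(q)$ be the empirical accuracy of $f$ on the $mq$ hold-out points of rounds $[t-q,t-1]$, and let
$$S(k):=\sqrt{\frac{\log(T/\delta)}{k}}+\sqrt{\frac{20\log T}{k}}.$$
The score $\widehat{\mathrm{Acc}}_t(f)$ is computed by the following search.

> **`refineAccuracy`**
> 1. Set $q=1$.
> 2. While $2q\le t-1$ and $|u_f(q)-u_f(2q)|\le4S(mq)$, double $q$.
> 3. Return $u_f(q)$.

We call the second condition in line 2 the *test at $q$*. AWE scores the active instances and forms the ensemble
$$E_t(x):=\operatorname*{argmax}_{y\in[1,K]}\ \sum_{i\in\mathcal A_t}\widehat{\mathrm{Acc}}_t(i)\,\mathrm{logit}_i(x)[y],$$
with ties broken by a fixed rule. It then scores $E_t$ and deploys a maximizer $\hat f_t$ of $\widehat{\mathrm{Acc}}_t$ over $\mathcal F:=\mathcal A_t\cup\{E_t\}$.

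## 5 Theory

The theorems are numbered as in Baby et al. (2025a), and their proofs are in Appendix B. The first says that the pool always contains an instance trained on most of the stable period and on nothing else.

**Theorem 1.** *Let $1\le t_0\le t<T$ and suppose $\mathcal D_{t_0}=\dots=\mathcal D_t=\mathcal D$. Some instance in $\mathcal A_{t+1}$ has been trained only on data from $\mathcal D$, and on more than $\frac35(t-t_0+1)n$ points. The constant $3/5$ cannot be increased.*

The original theorem asserts that one of two alternatives holds, with constants $1/2$ and $1/4$. Theorem 1 gives both.

We now state the main result. Let $f_t^*$ maximize $\mathrm{Acc}_t$ over $\mathcal F$, and let $d:=|\mathcal A_t|\le 3\log_2T$.

**Theorem 2.** *Let $1\le r<t\le T$ and suppose $\mathcal D_{t-r}=\dots=\mathcal D_t$. With probability at least $1-\delta$,*
$$0\le\mathrm{Acc}_t(f_t^*)-\mathrm{Acc}_t(\hat f_t)\le 40\,S(mr)+2\sqrt{\frac{d\log(2mT)+\log(4/\delta)}{mr}}.$$
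*In particular,*
$$\mathrm{Err}(t)=\mathrm{Acc}_t(h_t^*)-\mathrm{Acc}_t(f_t^*)+\tilde O\big(1/\sqrt{mr}\big),$$
*where $\tilde O$ omits factors polynomial in $\log T$, $\log m$ and $\log(1/\delta)$.*

**Remark 3.** The original theorem is the second display for $K=2$, with failure probability $4\delta\log T\log(mT)$. That probability exceeds $\delta$, so Theorem 2 contains the original statement. Our proof uses only that $E_t$ is determined by the trained instances and their scores. It therefore covers every ensembling rule of that form.

**Remark 4.** Suppose that the OL, trained on $k$ i.i.d. points, has excess risk at most $\gamma(k)$ with probability $1-\delta$, where $\gamma$ is nonincreasing. The interval supplied by Theorem 1 does not depend on the data. The two theorems thus give $\mathrm{Err}(t)\le\gamma(3nr/5)+\tilde O(1/\sqrt{mr})$ with probability at least $1-2\delta$.

The argument also tolerates gradual drift; see Proposition 5 at the end of Appendix B.

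## 6 Conclusion and Future Work

The regret bound of AWE follows from a random swap, a geometric sum and a count of the possible weights. Only the count depends on the complexity of the ensemble. It would be interesting to know how far its cost $d\log(2mT)$ can be reduced by equally elementary means. Appendix A describes the limits of the analysis.

## References

Baby, D., Han, B., Zhang, S., Hu, C., Wang, Y., and Wang, Y.-X. (2025a). Adapting to online distribution shifts in deep learning: A black-box approach. *AISTATS*. arXiv:2504.07261.

Baby, D., Tang, Y., Nguyen, H. D., Wang, Y.-X., and Pyati, R. (2025b). Adaptive estimation and learning under temporal distribution shift. *ICML*. arXiv:2505.15803.

Daniely, A., Gonen, A., and Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *ICML*. arXiv:1502.07073.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*. arXiv:1506.02629.

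György, A., Linder, T., and Lugosi, G. (2012). Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 58. arXiv:1110.2755.

Han, E., Huang, C., and Wang, K. (2024). Model assessment and selection under temporal distribution shift. *ICML*. arXiv:2402.08672.

Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466.

Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*. arXiv:2305.02252.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280.

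## A Limitations and Further Discussion

**Limitations.** Like the original theorem, Theorem 2 assumes independent samples and leaves the term $\mathrm{Acc}_t(h_t^*)-\mathrm{Acc}_t(f_t^*)$ to the base learner. The instances must not be trained on hold-out points, and the ensemble may depend on those points only through the scores.

**Further discussion.** The proof of Theorem 2 uses two properties of the threshold: $S(k)$ is proportional to $k^{-1/2}$, and $kS(k)^2\ge\log(T/\delta)$. The theorem therefore remains true if the term $\sqrt{20\log T/k}$ is deleted from $S$, or if the logarithms in $S$ are read in base two.

## B Omitted Technical Details

We use one published result.

**Hoeffding's inequality** (Hoeffding, 1963). If $\bar X$ is the average of $k$ independent random variables, each taking values in an interval of length one, then $\Pr(|\bar X-\mathbb E\bar X|>\varepsilon)\le2e^{-2k\varepsilon^2}$ for all $\varepsilon>0$.

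### Proof of Theorem 1

Put $L=t-t_0+1$, and let $h$ be the smallest power of two with $5h>L$. Either $h=1$ or $h\le 2L/5$, so $h-1<2L/5$. Among the $h$ consecutive integers ending at $\min(L,4h-1)$, choose $\ell$ so that $h$ divides $s:=t-\ell$. Then
$$\ell\ge\min(L-h+1,\,3h)>3L/5,$$
and $0\le s<t$. If $s=0$, take $[1,T]\in R$. Otherwise $s$ is an odd multiple of a power of two $g$ with $h\le g\le T/2$. Take $[s+1,s+4g]\in B$, which contains $t+1$ because $\ell<4h$. The chosen instance is active in round $t+1$ and has been trained on exactly the last $\ell\le L$ rounds. This proves the guarantee.

*Optimality of the constant.* Let $h\ge2$ be a power of two. Take $T=4h$, $t=5h/2$, $t_0=2$ and $\mathcal D_1\ne\mathcal D$. If $0<s<h$ is an odd multiple of the power of two $g$, then $g\le h/2$ and $s\le h-g$. Every interval starting at $s+1$ therefore ends by round $s+4g\le h+3g\le t$. So an instance in $\mathcal A_{t+1}$ that avoids round $1$ has seen at most $3h/2$ of the $5h/2-1$ stable rounds. The ratio tends to $3/5$ as $h\to\infty$. ∎

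### Proof of Theorem 2

Condition on the training points and the randomness of the OL. The $d$ active instances are now fixed classifiers, and the law of the hold-out points is unchanged.

Let $\rho$ be the power of two with $r/2<\rho\le r$, and put $N=m\rho$. List the hold-out points as $z_1,z_2,\dots$, starting from round $t-1$ and going back in time. Then $z_1,\dots,z_N$ are i.i.d. from $\mathcal D_t$ and independent of the older points.

**Step 1: every search reaches $\rho$.** Let $E'$ be the ensemble that AWE would form if the searches for the $d$ instances started at $q=\rho$ instead of $q=1$. Those searches read only averages $u_i(q)$ with $q\ge\rho$. Hence $E'$ is unchanged by any permutation of $z_1,\dots,z_N$.

Let $f$ be one of the instances or $E'$. Fix a power of two $q<\rho$ and put $k=mq$, so that $2k\le N$. We have
$$u_f(q)-u_f(2q)=\frac1k\sum_{j=1}^k\frac{c_f(z_j)-c_f(z_{k+j})}{2}.\tag{1}$$
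Independently for each $j\le k$, swap $z_j$ and $z_{k+j}$ with probability $1/2$. This preserves the law of the sample, and hence the probability that the test at $q$ fails. It also leaves $f$ unchanged, so its only effect on (1) is to multiply the summands by independent uniform signs. Given the original sample, the signed summands are independent, have mean zero and lie in $[-\frac12,\frac12]$. By Hoeffding's inequality, the test fails with probability at most
$$2e^{-32kS(k)^2}\le2(\delta/T)^{32}.$$

There are at most $(d+1)\log_2T\le(2\log_2T)^2\le T^2$ pairs $(f,q)$. So with probability at least $1-\delta/2$, all of these tests pass. On that event, since $\rho\le t-1$, the actual search for each instance reaches $q=\rho$ and from there coincides with the search started at $\rho$. Therefore $E_t=E'$, and the search for $E_t$ reaches $\rho$ too.

**Step 2: going past $\rho$ changes little.** A doubling from $q$ to $2q$ happens only if it moves the estimate by at most $4S(mq)$. For every $f$ whose search reaches $\rho$, it follows that
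$$|\widehat{\mathrm{Acc}}_t(f)-u_f(\rho)|\le4S(N)\sum_{j\ge0}2^{-j/2}\le14\,S(N).\tag{2}$$

**Step 3: the estimate at $\rho$ is accurate.** Each score is an average of $mq$ zeros and ones, where $q$ is a power of two dividing $T$. So each weight of $E_t$ lies in $\{0,\frac1{mT},\dots,1\}$. Thus $\mathcal F$ is contained in a list of at most $d+(mT+1)^d\le(2mT)^d$ classifiers, and this list does not depend on the hold-out points. Apply Hoeffding's inequality to each member of the list. With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies
$$|u_f(\rho)-\mathrm{Acc}_t(f)|\le\varepsilon:=\sqrt{\frac{d\log(2mT)+\log(4/\delta)}{2N}}.\tag{3}$$

With probability at least $1-\delta$, both (2) and (3) hold for all $f\in\mathcal F$. Every score is then within $14S(N)+\varepsilon$ of the true accuracy. Since $\hat f_t$ has the highest score,
$$0\le\mathrm{Acc}_t(f_t^*)-\mathrm{Acc}_t(\hat f_t)\le28\,S(N)+2\varepsilon.$$
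The theorem follows from $2N>mr$ and $28\sqrt2<40$. ∎

### Gradual drift

This supplement is not needed for either theorem. The appendix of Baby et al. (2025a) treats dynamic regret by summing a per-round estimate under drift. The same three steps give such an estimate.

**Proposition 5.** *Let $1\le r<t\le T$, and suppose $\mathcal D_s$ is within total variation distance $V$ of $\mathcal D_t$ for all $s\in[t-r,t]$. With probability at least $1-\delta$,*
$$\mathrm{Acc}_t(f_t^*)-\mathrm{Acc}_t(\hat f_t)=\tilde O\big(1/\sqrt{mr}+V\big).$$

*Proof.* Let $\rho$ be the smallest power of two with $2\rho>r$ or $S(m\rho)<V$, and put $N=m\rho$. Then $\rho\le r$, and $V\le S(mq)$ for all powers of two $q<\rho$. Since $S(N)\ge N^{-1/2}$, we also have $N^{-1/2}\le\sqrt{2/(mr)}+V$. Step 2 is unchanged, and the right side of (3) increases by $V$. It remains to redo Step 1.

The laws of $z_j$ and $z_{k+j}$ are within total variation distance $2V$. They are therefore mixtures sharing a component of weight at least $1-2V$. Generate all points independently from these mixtures, and call a pair *good* if both of its points come from the shared component. Pairs are bad independently, each with probability at most $4V$.

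Swap only the good pairs, which again preserves the law of the sample. By Hoeffding's inequality, each of the following fails with probability at most $2e^{-2kS(k)^2}\le2\delta^2T^{-42}$:

- the good pairs contribute at most $S(k)$ to (1) in absolute value;
- the fraction of bad pairs is at most $4V+S(k)$.

When both hold, (1) is at most $\frac32S(k)+2V\le4S(k)$ in absolute value, so the test passes. The union bound over at most $T^2$ tests and the rest of the proof are as before. ∎

## C Comparison to Baby et al. (2025a)

### C.1 The coverage theorem

The original proof takes the smallest dyadic interval containing the stable period. It distinguishes three cases by the positions of the endpoints, and the last case uses a second minimal dyadic interval. Indexing $B$ by starting time removes this case analysis, because an instance started just after any multiple of $h$ lives for at least $4h$ rounds or until the horizon.

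### C.2 The regret theorem

| Task | Original proof | Present proof |
|---|---|---|
| Adaptive window | Theorem 1 of Mazzetto and Upfal (2023), itself proved through three propositions and a case analysis | The swap in (1) and the sum in (2) |
| Data-dependent ensemble | Shattering sets, VC dimension of linear classifiers, Sauer's lemma | A count of the weight vectors |
| Number of classes | Two | Any |
| Failure probability | $4\delta\log T\log(mT)$ | $\delta$ |

The original proof applies a bound for a fixed classifier to one representative of each behavior of the ensembles on the sample. As written, that step needs further justification for two reasons. The representatives depend on the sample. Also, the confidence level of the fixed-classifier bound is built into the threshold $S$, so it cannot simply be divided by the number of representatives while the algorithm stays the same.

The present proof meets neither obstacle. The list in Step 3 is fixed before any hold-out point is seen, and the union bound over it does not involve $S$. The tests are handled in Step 1, where only $d+1$ classifiers appear.
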